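# A SHORT PROOF OF A CORRECTED MULTIPLIER RULE FOR ISOPERIMETRIC CONTINUOUS-TIME PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vicanović stated a multiplier rule for continuous-time maximization problems with convex, locally bounded data, $n$ unknown functions, $m$ integral constraints and $k$ phase constraints. It assumes Slater's condition and a regularity condition. We give a short proof that Slater's condition alone yields all of its conclusions except essential boundedness of the phase multiplier. The rule as stated is true when $m+k\le n$, and it has a counterexample whenever $m,k\ge1$ and $m+k>n$. It is true in all dimensions if regularity is imposed on the active phase constraints instead.

**Keywords:** Continuous-time programming, isoperimetric problems, necessary optimality conditions, needle variations, bounded multipliers.

**MSC:** 90C30, 90C46.

## 1. INTRODUCTION

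We study the problem

$$
\begin{aligned}
&\text{maximize} && \int_0^T f(t,x(t))\,dt\\
&\text{subject to} && \int_0^T h_i(t,x(t))\,dt\ge0,\quad i\in I=\{1,\dots,m\},\\
&&& g_j(t,x(t))\ge0\ \text{ a.e. in }[0,T],\quad j\in J=\{1,\dots,k\},\\
&&& x(\cdot)\in L_\infty([0,T],\mathbb R^n),
\end{aligned}\tag{P}
$$

whose data are real-valued, measurable in $t$, convex in $x$ and bounded on bounded sets.

The main result of Vicanović [1, Theorem 6] asserts that, under Slater's condition and a regularity condition, every maximizer has Lagrange multipliers $\hat u\in\mathbb R^m$ and $\hat v\in L_\infty([0,T],\mathbb R^k)$. Its proof rests on the infinite-dimensional theorem of the alternative of Arutyunov, Zhukovskiy and Marinković [2].

**This statement cannot be proved at full strength, because it is false**, already for linear data and $n=m=k=1$. We prove the following instead.

- Under Slater's condition alone, all its conclusions hold with a measurable $\hat v$ (Theorem 5).
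- Under the hypotheses of [1], $\hat v$ can be taken essentially bounded if $m+k\le n$. The same holds in all dimensions if regularity is required of the active phase constraints instead (Theorem 6).
- For all $n,m,k\ge1$ with $m+k>n$, some problem satisfies the hypotheses of [1] and has no integrable $\hat v$ (Example 7).

We know of no earlier correction, although we have not examined the dissertation [3] on the same subject. For smooth problems without integral constraints, bounded multipliers were obtained under other constraint qualifications in [4, 5].

The ideas we use are classical. Lemma 4 is a form of the maximum principle for Lyapunov-type problems, due to Aumann and Perles [6] and Arkin and Levin [7]; see also [8, 9]. It is usually derived from Lyapunov's convexity theorem. We prove it directly by needle variations in the manner of [10]. The passage from this lemma to $\hat v$ adapts the nearest-point proof of Farkas' lemma. It also uses the observation of Arrow, Hurwicz and Uzawa [11], exploited in [1] as well, that a constraint $g\ge0$ with convex $g$ follows from its linearization. The resulting proof needs neither Lyapunov's theorem nor a theorem of the alternative in a function space, and all separation takes place in finite dimensions.

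Section 2 collects standard facts and explains what regularity means geometrically. Section 3 contains the multiplier rule, the bound and the counterexample.

## 2. PRELIMINARIES

Norms of vectors are Euclidean, inequalities between vectors are componentwise, and $\mu$ is Lebesgue measure. We use three standard facts about measurability.

**(F1)** Call $w$ an *essential value* of a measurable map $\Delta:[0,T]\to\mathbb R^N$ if $\mu\{t:\|\Delta(t)-w\|<\delta\}>0$ for every $\delta>0$. Then $\Delta(t)$ is an essential value for a.e. $t$. Indeed, the remaining vectors are covered by countably many balls with null preimages.

**(F2)** If $F:[0,T]\times\mathbb R^n\to\mathbb R$ is measurable in $t$ and convex in $x$, and $x(\cdot)$ is measurable, then the subdifferential $t\mapsto\partial_xF(t,x(t))$ has a measurable selection [12, Example 14.29, Theorem 14.56, Corollary 14.6].

**(F3)** Let $p\in\mathbb R^n$ and let $B$ be an $n\times k$ matrix. Since finitely generated cones are closed, $\|p+Bv\|$ attains its minimum over $v\ge0$. The minimizers form a closed convex set, whose shortest element we denote by $V(p,B)$. The map $V$ is Borel measurable.

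To see this, let $v_\varepsilon$ minimize the Tikhonov function $\|p+Bv\|^2+\varepsilon\|v\|^2$ over $v\ge0$. It is unique and has norm at most $\|p\|/\sqrt\varepsilon$, so it is continuous in $(p,B)$. Comparison with $V=V(p,B)$ gives $\|v_\varepsilon\|\le\|V\|$ and $\|p+Bv_\varepsilon\|^2\le\|p+BV\|^2+\varepsilon\|V\|^2$. Hence $v_\varepsilon\to V$ as $\varepsilon\downarrow0$.

The rest of this section is needed only for the question of boundedness. We state the regularity condition of [2] and [1, Definition 5] for affine functions, allowing the index set to depend on $t$.

**Definition 1.** *A finite family of affine functions on $\mathbb R^n$, depending on $t$, is* regular *if there are $\bar x\in L_\infty([0,T],\mathbb R^n)$, $R\ge0$ and $\alpha>0$ such that the following holds for a.e. $t$:*

(R) *whenever $\|x-\bar x(t)\|\ge R$, there is a unit vector $e$ such that $\langle\nabla\ell,e\rangle\ge\alpha$ for every member $\ell$ attaining the maximum of the family at $x$.*

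*An empty family satisfies* (R) *vacuously.*

The next lemma turns (R) into a condition of a kind familiar from the stability theory of error bounds [13].

**Lemma 2.** *Suppose that, for a fixed $t$, a nonempty finite family $\ell_r(x)=c_r+\langle q_r,x\rangle$ satisfies* (R). *Then $\|q\|\ge\alpha$ for every point $q$ on the boundary in $\mathbb R^n$ of $Q=\operatorname{conv}\{q_r\}$.*

*Proof.* Since $q\in Q$, the polyhedral function $\Psi(x)=\max_r\ell_r(x)-\langle q,x\rangle$ is bounded below by $\min_rc_r$, so it attains its minimum. Since $q$ is a boundary point, some $y\ne0$ satisfies $\langle q_r-q,y\rangle\le0$ for all $r$. Thus $\Psi$ does not increase in the direction $y$, and it has a minimizer $x$ with $\|x-\bar x(t)\|\ge R$. With $e$ given by (R) and $\tau>0$ small,

$$0\le\Psi(x-\tau e)-\Psi(x)\le\tau\big(\langle q,e\rangle-\alpha\big).$$

Hence $\|q\|\ge\alpha$. □

## 3. NECESSARY OPTIMALITY CONDITIONS

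We keep the standing assumptions of [1]. Each of $f,h_i,g_j$ is measurable in $t$ and convex in $x$ for a.e. $t$. For every $M$, each is bounded on $\{\|x\|\le M\}$, uniformly for a.e. $t$. Feasibility refers to the inequalities in (P). (The displayed feasible set in [1] reverses them, but the proofs there follow (P).)

**Definition 3.** *A measurable function $x:[0,T]\to\mathbb R^n$, bounded or not, is* admissible *if $g_j(t,x(t))\ge0$ a.e. for all $j\in J$.* Slater's condition *holds if for a.e. $t$ there is a point $x^\circ(t)$ at which all $h_i(t,\cdot)$ and all $g_j(t,\cdot)$ are positive.*

Finite convex functions are continuous, so we may take $x^\circ(t)$ to be the first suitable point in an enumeration of $\mathbb Q^n$. Then $x^\circ$ is measurable, and hence admissible.

**Lemma 4.** *Let $\hat x$ be a global maximizer for* (P), *and let Slater's condition hold. Then there is $\hat u\in\mathbb R^m_+$, with $\hat u_i\int_0^Th_i(t,\hat x(t))\,dt=0$ for $i\in I$, such that $L=f+\sum_{i\in I}\hat u_ih_i$ satisfies*

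$$L(t,x(t))\le L(t,\hat x(t))\quad\text{a.e., for every admissible }x(\cdot).\tag{1}$$

*Proof.* Put $h_0=f$ and $I_0=\{0\}\cup\{i\in I:\int_0^Th_i(t,\hat x(t))\,dt=0\}$. For admissible $x$, define

$$\Delta_x(t)=\big(h_i(t,x(t))-h_i(t,\hat x(t))\big)_{i\in I_0}.$$

Let $W$ be the set of all essential values of all these maps. We claim that $\operatorname{conv}W$ misses the open positive orthant.

Suppose that all coordinates of a convex combination $w=\sum_r\lambda_rw_r$ exceed some $\delta>0$, where $w_r$ is an essential value of $\Delta_{x_r}$. Fix $M$ so large that each of the finitely many sets

$$E_r=\{t:\|\Delta_{x_r}(t)-w_r\|<\delta,\ \|x_r(t)\|\le M\}$$

has positive measure. For $0<\varepsilon<\min_r\mu(E_r)$, choose successively disjoint sets $A_r\subset E_r$ with $\mu(A_r)=\varepsilon\lambda_r$. Let $y=x_r$ on $A_r$ and $y=\hat x$ elsewhere. Then $y$ is admissible and essentially bounded, and

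$$\Big\|\int_0^T\Delta_y(t)\,dt-\varepsilon w\Big\|\le\varepsilon\delta .$$

So replacing $\hat x$ by $y$ strictly increases every integral with index in $I_0$, including the objective. The other constraint integrals are positive at $\hat x$ and change by $O(\varepsilon)$. For small $\varepsilon$ this contradicts optimality, which proves the claim.

By separation, there is a nonzero $u=(u_i)_{i\in I_0}\ge0$ with $\langle u,w\rangle\le0$ on $W$. By (F1), $\langle u,\Delta_x(t)\rangle\le0$ a.e. for every admissible $x$. If $u_0=0$, the choice $x=x^\circ$ gives

$$\sum_{i\in I_0\setminus\{0\}}u_ih_i(t,\hat x(t))\ \ge\sum_{i\in I_0\setminus\{0\}}u_ih_i(t,x^\circ(t))>0\quad\text{a.e.},$$

although the left side has integral zero. Hence $u_0>0$. Take $\hat u_i=u_i/u_0$ for $i\in I_0\setminus\{0\}$ and $\hat u_i=0$ otherwise. □

Using (F2), fix any measurable subgradients

$$a_0(t)\in\partial_xf(t,\hat x(t)),\qquad a_i(t)\in\partial_xh_i(t,\hat x(t)),\qquad b_j(t)\in\partial_xg_j(t,\hat x(t)).$$

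They are essentially bounded, by the subgradient inequality on the unit ball about $\hat x(t)$. Write $J(t)=\{j\in J:g_j(t,\hat x(t))=0\}$ for the set of active phase constraints.

**Theorem 5.** *Let $\hat x$ be a global maximizer for* (P), *and let Slater's condition hold. Then there are $\hat u\in\mathbb R^m$ and a measurable $\hat v:[0,T]\to\mathbb R^k$ such that, for a.e. $t$:*

1. *$\hat u\ge0$ and $\hat v(t)\ge0$;*
2. *$\hat v_j(t)g_j(t,\hat x(t))=0$ for all $j\in J$;*
3. *$\hat x(t)$ minimizes over $\mathbb R^n$ the function*
$$x\mapsto f(t,x)+\sum_{i=1}^m\hat u_ih_i(t,x)+\sum_{j=1}^k\hat v_j(t)g_j(t,x).$$

*Proof.* Take $\hat u$ and $L$ from Lemma 4. Then $p(t)=a_0(t)+\sum_{i\in I}\hat u_ia_i(t)$ is a subgradient of $L(t,\cdot)$ at $\hat x(t)$. Let $B(t)$ be the matrix whose $j$th column is $b_j(t)$ for $j\in J(t)$ and zero otherwise. Define the measurable functions

$$\hat v(t)=V(p(t),B(t)),\qquad d(t)=p(t)+B(t)\hat v(t).$$

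Condition 1 holds by construction. Condition 2 holds because a shortest minimizer puts no weight on a zero column.

We show that $d=0$ a.e., omitting the argument $t$ where convenient. Neither increasing a coordinate of $\hat v$ nor multiplying $\hat v$ by a positive number can reduce $\|p+B\hat v\|^2$. Therefore $\langle b_j,d\rangle\ge0$ for $j\in J(t)$, and $\langle B\hat v,d\rangle=0$. The latter gives $\langle p,d\rangle=\|d\|^2$. With the positive measurable step

$$s(t)=\Big(1+\sum_{j\notin J(t)}\frac{|\langle b_j,d\rangle|}{g_j(t,\hat x)}\Big)^{-1},$$

convexity gives $g_j(t,\hat x+sd)\ge g_j(t,\hat x)+s\langle b_j,d\rangle\ge0$ for every $j\in J$. Thus $\hat x+sd$ is admissible, and (1) yields

$$0\ge L(t,\hat x+sd)-L(t,\hat x)\ge s\langle p,d\rangle=s\|d\|^2\quad\text{a.e.}$$

So $d(t)=0$ a.e. Since $d(t)$ is a subgradient at $\hat x(t)$ of the function in condition 3, that condition follows. □

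We turn to boundedness. The system (S) of [1] is formed by the following affine functions of $x\in\mathbb R^n$:

$$
\begin{aligned}
\phi_i(x)&=-\int_0^T\langle a_i(\tau),x-\hat x(\tau)\rangle\,d\tau,&&i\in\{0\}\cup I,\\
\psi_j(t,x)&=-g_j(t,\hat x(t))-\langle b_j(t),x-\hat x(t)\rangle,&&j\in J.
\end{aligned}\tag{S}
$$

In [1], subdifferentials are written as vectors. We read them as measurable selections and need regularity for only one choice of them. The statement of [1, Theorem 6] is that, under Slater's condition and regularity of (S), conditions 1–3 hold with $\hat v\in L_\infty$. There, condition 3 is tested a.e. against each $x(\cdot)\in L_\infty$, which our form implies.

**Theorem 6.** *In addition to the hypotheses of Theorem 5, assume one of the following:*

(a) *the family* (S) *is regular and $m+k\le n$;*

(b) *the family $\{\psi_j(t,\cdot):j\in J(t)\}$ is regular.*

*Then conditions 1–3 hold with $\hat v\in L_\infty([0,T],\mathbb R^k)$.*

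*Proof.* We show that the multiplier constructed above satisfies $\|\hat v(t)\|\le\|p(t)\|/\alpha$ a.e. Fix $t$ at which $p+B\hat v=0$ and (R) holds. If $p=0$, then $\hat v=0$. Otherwise some positive multiple of $p$ lies in

$$Q_1=\operatorname{conv}\{-b_j:j\in J(t)\}.$$

Let $\rho p$ be the largest such multiple. It is a boundary point of $Q_1$, so in case (b) Lemma 2 gives $\rho\|p\|\ge\alpha$.

In case (a), let $Q\supset Q_1$ be the convex hull of the $m+k+1\le n+1$ gradients in (S). Either $Q$ has empty interior, or it is an $n$-simplex and $Q_1$ lies in the facet opposite to $\nabla\phi_0$. In both situations $\rho p$ is a boundary point of $Q$, and Lemma 2 again gives $\rho\|p\|\ge\alpha$.

Finally, write $\rho p=-B\theta$ with $\theta\ge0$ and $\sum_j\theta_j=1$. Then $\theta/\rho$ is a nonnegative solution of $p+Bv=0$. Since $\hat v$ is the shortest one, $\|\hat v\|\le1/\rho\le\|p\|/\alpha$. □

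Assumption (b) holds, in particular, under the uniform Mangasarian–Fromovitz condition: there is $\alpha>0$ such that for a.e. $t$ some unit vector $z(t)$ satisfies $\langle b_j(t),z(t)\rangle\ge\alpha$ for all $j\in J(t)$. The next example shows that the dimension restriction in (a) is sharp.

**Example 7.** Let $T=1$, $n,m,k\ge1$ and $m+k>n$. Put

$$f(t,x)=-(2-t)x_1-\sum_{r=2}^nx_r,\qquad h_1(t,x)=x_1,\qquad g_1(t,x)=tx_1 .$$

There remain $m+k-2\ge n-1$ constraint functions. Let $n-1$ of them be $x_2,\dots,x_n$, and let any others be the constant $1$. For $n=m=k=1$ the problem is simply

$$\text{maximize }-\int_0^1(2-t)x(t)\,dt\quad\text{subject to}\quad\int_0^1x(t)\,dt\ge0,\quad tx(t)\ge0\ \text{ a.e.}$$

*The hypotheses of* [1] *hold.* A feasible function has $x_1(t)\ge0$ a.e. and $\int_0^1x_r(t)\,dt\ge0$ for $r\ge2$. Hence $\hat x=0$ is a global maximizer. Slater's condition holds with $x^\circ=(1,\dots,1)$. The family (S) consists of

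$$\phi_0(x)=\tfrac32x_1+\sum_{r=2}^nx_r,\qquad -x_1,\ \dots,\ -x_n,\qquad -tx_1,$$

and possibly the constants $0$ and $-1$. The function $\max\{\phi_0(x),-x_1,\dots,-x_n\}$ is positive for $x\ne0$. By compactness and homogeneity, it is at least $\alpha\|x\|$ for some $\alpha>0$. Any member $\ell$ of (S) attaining the maximum at $x\neq0$ is therefore linear, and

$$\big\langle\nabla\ell,\,x/\|x\|\big\rangle=\ell(x)/\|x\|\ge\alpha .$$

So (S) is regular, with $\bar x=0$ and $R=1$.

*The conclusion fails.* Suppose that $\hat u,\hat v$ satisfy conditions 1 and 3. Testing condition 3 on the two constant functions $\pm(1,0,\dots,0)$ gives

$$t\,\hat v_1(t)=2-t-\hat u_1\quad\text{a.e. in }[0,1].$$

Since $\hat v_1\ge0$ a.e. near $t=1$, we must have $\hat u_1\le1$. Consequently $\hat v_1(t)\ge(1-t)/t$ a.e., and $\hat v$ is not even integrable.

**Remark 8.** The data of Example 7 are affine, so it remains a counterexample if convexity is replaced by concavity, or minimization in condition 3 by maximization.

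The example also locates the gap in [1]. The theorem of the alternative gives an inequality for *vectors* $x\in\mathbb R^n$, whereas inequality (5) of [1] inserts an arbitrary *function* $x(\cdot)$ under the integral signs. For $n=m=k=1$ we have $\phi_0+\frac32\phi_1=0$ on $\mathbb R$, so the weights $(1,\frac32,0)$ satisfy the vector inequality. With these weights, inequality (5) of [1] would say that $\int_0^1(\tau-\frac12)x(\tau)\,d\tau\le0$ for every $x\in L_\infty$, which is false.

## 4. CONCLUSION

Under Slater's condition, the multiplier rule for (P) follows from two finite-dimensional steps: a separation produces $\hat u$, and a projection onto a cone produces a measurable $\hat v$. Regularity matters only for the boundedness of $\hat v$. For $m,k\ge1$, the regularity condition of [1] guarantees a bounded multiplier exactly in the dimensions $m+k\le n$. Imposed on the active phase constraints, the same condition guarantees one in all dimensions.
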